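# Model selection consistency of the BIC-tuned Lasso in any dimension, with an application to cross-validation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian information criterion (BIC) is generally thought to need a correction that grows with the number of candidate variables $p$. We show that it needs none when it is evaluated at the Lasso fit. What limits it is the number $s$ of true variables. Under Gaussian errors and standard conditions on a correlated design, BIC selects the true model if and only if $s=o(\log n)$, even when $p$ is almost exponential in $n$. For larger $s$ it admits of the order of $s/\log n$ false variables, whatever $p$ is. The reason is a finite-sample law that holds for every design in general position: at a knot of the Lasso path with $k$ active variables, the amount of noise that has been fitted lies stochastically between $\chi^2_k$ and $\chi^2_{2k}$. For sparse high-dimensional Gaussian designs, we also show that BIC attains the smallest generalization error on the path and selects asymptotically the same penalty as cross-validation. In that setting this proves a conjecture of Xu, Hong and Fisher (2016).

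## 1 Introduction

An empirical model is usually expected to name the relevant variables and to predict new data. Classical theory assigns these tasks to different criteria. BIC (Schwarz, 1978) identifies a fixed true model, while AIC and leave-one-out cross-validation predict efficiently (Shao, 1997). In high dimensions BIC loses its own task. The best of $p$ independent irrelevant variables lowers the residual sum of squares by about $2\sigma^2\log p$, so a charge of $\log n$ per variable is too small once $p$ is well above $\sqrt n$. The usual remedy is a charge that grows with $\log p$ (Chen and Chen, 2008; Fan and Tang, 2013).

In practice the candidate models often come from the Lasso (Tibshirani, 1996). Consider the regression

$$Y=X\beta+u,\qquad u\sim N(0,\sigma^2I_n),$$

where $X$ has columns $x_1,\dots,x_p$ and $\beta$ has support $S$ of size $s$. The Lasso estimator is

$$b_\lambda=\operatorname*{argmin}_b\ \tfrac12\|Y-Xb\|^2+\lambda\sqrt n\,\|b\|_1. \tag{1}$$

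Let $k(\lambda)$ be its number of nonzero coefficients and $\mathrm{RSS}(\lambda)=\|Y-Xb_\lambda\|^2$. We study the smallest minimizer $\hat\lambda$ of

$$n\log \mathrm{RSS}(\lambda)+a\,k(\lambda)\qquad\text{over all }\lambda>0\text{ with }k(\lambda)\le d. \tag{2}$$

We call the case $a=\log n$ BIC-Lasso. Zou et al. (2007) proposed its known-variance form. Some cap $d$ is unavoidable when $p\ge n$, because the path then ends in a perfect fit.

Xu et al. (2016) view the Lasso as structural risk minimization, with the number of retained variables in the role of the Vapnik–Chervonenkis (VC) dimension. They argue that good generalization and correct selection are the same problem, and they conjecture that cross-validation and BIC choose asymptotically the same $\lambda$. VC theory does not by itself justify this view. The variables are chosen from the data, and the class of $k$-sparse regressions has VC dimension of order $k\log(p/k)$.

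In this paper we show that $k$ is nevertheless the right measure of complexity along the whole Lasso path. The Lasso fits at most about $2\sigma^2$ of noise per selected variable, however many variables it has searched (Theorem 1). This yields a necessary and sufficient condition for (2) to be selection consistent (Theorem 2) and the number of false variables when it is not (Theorem 3). Neither answer involves $p$. We then prove the conjecture for sparse high-dimensional Gaussian designs (Theorem 4).

Section 2 bounds overfitting along the path. Section 3 treats selection and generalization, Section 4 works out the orthogonal design, and Section 5 concludes. Appendix 1 contains the proofs and Appendix 2 the algorithm.

## 2 Overfitting, model complexity and the Lasso path

### 2.1 Knots and overfitting

We say that $X$ is in *general position* if, for every $r$ with $X^Tr\neq0$, the columns that maximize $|x_j^Tr|$ are linearly independent. This holds almost surely when $X$ has a density, and it makes $b_\lambda$ unique (Tibshirani, 2013).

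**Definition 1.** A penalty $\lambda$ is a **$k$-knot** if $k(\lambda)=k$ and exactly $k+1$ columns satisfy $|x_j^T(Y-Xb_\lambda)|=\lambda\sqrt n$. When $\beta=0$, the **overfit** is $g(\lambda)=(\|Y\|^2-\mathrm{RSS}(\lambda))/\sigma^2$.

Knots are the points where a variable enters or leaves. Between them $k(\lambda)$ is constant and RSS falls as $\lambda$ falls. Hence $\hat\lambda$ is a knot, provided the path eventually exceeds the cap.

### 2.2 A bound on overfitting that is free of the dimension

Least squares on $k$ variables fixed in advance has overfit $\chi^2_k$. The best subset of size $k$ can have overfit $2k\log(p/k)$. For the Lasso, the search at most doubles the degrees of freedom.

**Theorem 1.** *Let $\beta=0$, let $X$ be in general position, and let $k\ge1$. Let $N_k$ be the number of $k$-knots, and $N_k(x)$ the number of them with $g>x$.*

*(i) For every $x\ge0$,*

$$P(\chi^2_k>x)\,\mathbb EN_k\ \le\ \mathbb EN_k(x)\ \le\ P(\chi^2_{2k}>x)\,\mathbb EN_k .$$

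*(ii) Suppose that $\|x_j\|^2\le n$ for all $j$, and that $\|Xb\|^2\ge\kappa^2n\|b\|^2$ for all $b$ with at most $k+1$ nonzero entries. Then*

$$\mathbb EN_k\le 60\,k^{5/2}/\kappa^2 .$$

Neither $n$ nor $p$ appears in these bounds. Part (ii) is needed because variables can leave the path, and a criterion such as (2) will exploit even a momentary dip in $k(\lambda)$.

**Corollary 1.** *Suppose that the conditions of Theorem 1(ii) hold with $k=d<p$. With probability at least $1-\eta$, every $\lambda$ with $1\le k=k(\lambda)\le d$ satisfies*

$$\sqrt{g(\lambda)}\le\sqrt{2k}+\sqrt{2\log\frac{120\,k^{9/2}}{\kappa^2\eta}} .$$

A cruder bound holds with an arbitrary signal. Like a VC inequality, it controls the estimation error by the training error plus a complexity term.

**Proposition 1.** *Let $X$ be as in Corollary 1 and let $\beta$ be arbitrary. With probability at least $1-1/n$, every knot with $k(\lambda)\le d$ satisfies*

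$$\|u\|^2+\tfrac14\|X(b_\lambda-\beta)\|^2\le \mathrm{RSS}(\lambda)+\sigma^2\{3k(\lambda)+L\},$$

*where $L=4\log\{2n^3(3n+\|X\beta\|^2/\sigma^2)/\kappa^2\}$.*

## 3 Generalization ability and consistency of BIC-Lasso

The proof has three steps. Proposition 1 shows that the selected model contains the true variables. Projecting those variables out leaves a Lasso path driven by noise alone, to which Theorem 1 applies. Finally, lowering $\lambda$ also relaxes the shrinkage of the true coefficients. This last gain is proportional to $s$, and it is what the charge $a$ must offset.

### Assumptions and identification

All quantities may depend on $n$, except the positive constants $\kappa,\bar\kappa,\gamma$. Put $\ell=a+\log(np)$ and $\beta_{\min}=\min_{j\in S}|\beta_j|$.

**A1** $X$ is nonrandom and in general position, and $\|x_j\|^2\le n$ for all $j$.

**A2** $2\le2s\le d=o(n)$ and $d+s<p$. Also $\|Xb\|^2\ge\kappa^2n\|b\|^2$ whenever $b$ has at most $d+s+1$ nonzero entries.

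**A3** $|x_j^TX_S(X_S^TX_S)^{-1}\operatorname{sgn}\beta_S|\le1-\gamma$ for all $j\notin S$.

**A4** $a\to\infty$, $\ s\ell=o(n)$, $\ n\beta_{\min}^2/(\sigma^2s\ell)\to\infty$, and $\log(1+\|X\beta\|/\sigma)=O(\ell)$.

**A5** $\|Xb\|^2\le\bar\kappa^2n\|b\|^2$ for the vectors $b$ in A2.

A2 and A5 form the sparse Riesz condition of Zhang and Huang (2008). A3 is the irrepresentable condition, which is essentially necessary for any value of $\lambda$ to recover the signs (Zhao and Yu, 2006). For BIC with fixed $\sigma$ and coefficients of fixed size, A4 reduces to $s\log(np)=o(n)$.

Define the effective sparsity

$$s^*=n\,(\operatorname{sgn}\beta_S)^T(X_S^TX_S)^{-1}\operatorname{sgn}\beta_S .$$

Then $1\le s^*\le s/\kappa^2$, and A5 gives $s^*\ge s/\bar\kappa^2$. Let $\hat f$ be the number of nonzero entries of $b_{\hat\lambda}$ outside $S$.

**Theorem 2.** *Under A1 to A4, with probability tending to one $b_{\hat\lambda}$ has the correct signs on $S$. Moreover,*

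$$P(\hat f\ge1)\le Ce^{-ca/s^*}+o(1),$$

*where $c,C>0$ depend only on $\kappa$ and $\gamma$, and*

$$P(\operatorname{sgn}b_{\hat\lambda}=\operatorname{sgn}\beta)\to1\quad\text{if and only if}\quad a/s^*\to\infty .$$

**Corollary 2.** *Under A1 to A5, BIC-Lasso is selection consistent if and only if $s=o(\log n)$.*

For bounded $s$, any diverging charge works, even $\log\log n$ with $p=e^{\sqrt n}$. In the other direction, a charge of order $\log p$ fails once $s$ reaches that order. The next theorem measures the failure.

**Theorem 3.** *Under A1 to A5:*

*(i) $\hat f=O_P(s/a)$.*

*(ii) If $s/a\to\infty$, then also $s/a=O_P(\hat f)$.*

*(iii) If $s/a\to\infty$ and $\kappa,\bar\kappa,\gamma$ can be taken to tend to one, then $a\hat f/s\to2$ in probability.*

Thus the false discovery proportion of BIC-Lasso is $O_P(1/\log n)$ at every sparsity level allowed by A4. Part (iii) covers independent Gaussian regressors with $d\log p=o(n)$.

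We turn to prediction. For random regressors with covariance $\Sigma$, the generalization error in excess of $\sigma^2$ is

$$\mathcal R(\lambda)=(b_\lambda-\beta)^T\Sigma(b_\lambda-\beta).$$

Fix $K\ge2$ and split the sample into $K$ equal folds. On each training set, of size $n_t$, solve (1) with $n_t$ in place of $n$. Let $\lambda_{CV}$ minimize the total test error over a nonrandom grid $\Lambda$. We assume that $\min\Lambda\le\sigma$, that $\max\Lambda\ge\sigma\log p$, that $\log|\Lambda|=o(\log p)$, and that the largest ratio of consecutive grid points tends to one.

**Theorem 4.** *Let the rows of $X$ be i.i.d. $N(0,\Sigma)$ and independent of $u$. Suppose that the eigenvalues of $\Sigma$ are bounded away from zero and infinity, and that $\|\Sigma_{S^cS}\Sigma_{SS}^{-1}\operatorname{sgn}\beta_S\|_\infty$ is at most a constant smaller than one. Let $a=\log n$, let A4 hold, and suppose that*

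$$p\ge n,\qquad \log s=o(\log p),\qquad s\log^4p=o(n),\qquad 2\le 2s\le d\le c_0n/\log p,$$

*where $c_0$ is a sufficiently small constant. Then, in probability,*

$$\frac{\mathcal R(\hat\lambda)}{\inf_{\lambda>0}\mathcal R(\lambda)}\to1\qquad\text{and}\qquad\frac{\lambda_{CV}}{\hat\lambda}\to1 .$$

If also $s=o(\log n)$, one estimator both selects the true model and generalizes as well as any point on the path.

The scale of the penalty matters in the second limit. The penalty of Xu et al. (2016) is $2\lambda/\sqrt n$ in our notation, so in their scale the two choices must first be converted to a common sample size. The equivalence also concerns penalties only. Two penalties with ratio tending to one can select different models.

### Connection to previous work

Wang et al. (2009) prove consistency of a modified BIC for shrinkage estimators with $p<n$. Chen and Chen (2008) and Fan and Tang (2013) allow $p>n$, with charges that grow with $\log p$. Their arguments control unpenalized fits on all small submodels, and for such fits the $\log p$ is needed. Theorem 2 shows that the Lasso fit obeys a different condition.

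The closest idea is that of Lockhart et al. (2014), who observed that shrinkage offsets the cost of the search. They obtained exponential limits for the covariance statistic at a fixed number of steps. Taylor et al. (2016) give an exact law for the first knot by a Kac–Rice argument, and Azaïs and De Castro (2022) give conditional laws for the knots of least angle regression. At a fixed $\lambda$, $k(\lambda)$ is unbiased for the degrees of freedom (Zou et al., 2007), and Bellec and Zhang (2021) bound the associated fluctuations. Minimizing (2) requires control of all knots at once, including deletions, and Theorem 1 supplies it.

Our change of variables, from the response to the residual and the coefficients, underlies the Steiner formula (McCoy and Tropp, 2014) and estimator augmentation (Zhou, 2014). Projecting out the true variables follows Wainwright (2009). The path can have exponentially many knots (Mairal and Yu, 2012), and it has polynomially many after a random perturbation of the design (Li and Singer, 2018). Theorem 1(ii) bounds the number of each size, for a fixed design and independently of the dimension.

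Leng et al. (2006) show that tuning for prediction does not give consistent selection in fixed dimension. Chetverikov et al. (2021) obtain nearly optimal rates for cross-validation, and Zhu and Jiang (2026) compare the cross-validated and optimal penalties when $p/n$ converges. Theorem 4 does not conflict with the impossibility theorem of Yang (2005), because it concerns strong signals and the best Lasso fit rather than minimax risk.

## 4 An orthogonal design

Let $X^TX=nI$, and let $t_1>t_2>\cdots$ be the ordered values of $|x_j^Tu|/(\sigma\sqrt n)$ for $j\notin S$. Refitting by least squares credits the $i$th false variable with a fall in RSS of $\sigma^2t_i^2\approx2\sigma^2\log p$. The Lasso credits it with $\sigma^2(s+i)(t_i^2-t_{i+1}^2)$. These spacings converge jointly to $2E_i/i$, with $E_i$ independent standard exponentials (see Lockhart et al., 2014). This identifies the critical case.

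**Proposition 2.** *Let $X^TX=nI$, let A2 and A4 hold, and suppose that $s/a\to\alpha\in(0,\infty)$. Then $\hat f$ converges in distribution to*

$$\operatorname*{argmin}_{k\ge0}\Big\{k-2\alpha\sum_{i=1}^kE_i/i\Big\}.$$

The limiting probability of exact recovery is therefore at most $1-e^{-1/(2\alpha)}$. The simulations of Xu et al. (2016) have $s=6$ and $n=250$, for which this expression is about $0.37$. Their design is not orthogonal, so the figure is only indicative. It suggests that at ordinary sample sizes one should expect a few false variables, as in Theorem 3.

## 5 Conclusion

The Lasso pays for its search over $p$ variables through shrinkage, so an information criterion need not charge for the search again. Ordinary BIC is selection consistent exactly when $s=o(\log n)$. In the setting of Theorem 4 it is also efficient for prediction and agrees with cross-validation.

The results have three main limitations. The proof of Theorem 1 uses Gaussian errors. The signal strength in A4 exceeds the minimum needed for sign recovery by a factor of roughly $\sqrt s$. Theorem 4 concerns sparse high-dimensional models, and we make no claim of equivalence outside that setting.

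## Appendix 1

Throughout we take $\sigma=1$, which is a change of units.

### The geometry of the path

We prove the results of Section 2 for a finite dictionary $\{v_i\}$ in a Euclidean space. Given $z$, let $c_\lambda\ge0$ minimize

$$\tfrac12\Big\|z-\sum_ic_iv_i\Big\|^2+\lambda\|c\|_1 .$$

Write $m_\lambda$ for the fit, $r_\lambda=z-m_\lambda$, and $g(\lambda)=\|z\|^2-\|r_\lambda\|^2$. Let $F(\lambda)$ be the support of $c_\lambda$, and let $E(\lambda)=\{i:\langle v_i,r_\lambda\rangle=\lambda\}$. Optimality means that $\langle v_i,r_\lambda\rangle\le\lambda$ for all $i$ and $F(\lambda)\subseteq E(\lambda)$. We assume that every set that can occur as $E(\lambda)$ indexes linearly independent vectors. Problem (1), with $X$ in general position, is the dictionary $\{\pm x_j/\sqrt n\}$.

For such a set $E$, let $V_E$ be the matrix of its vectors and put $w_E=V_E(V_E^TV_E)^{-1}\mathbf 1$. Let $U_E(\lambda)$ be the set of $\zeta\perp\operatorname{span}V_E$ with $\langle v_i,\lambda w_E+\zeta\rangle<\lambda$ for all $i\notin E$. For $F\subseteq E$, we have $(F(\lambda),E(\lambda))=(F,E)$ exactly when

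$$z=\lambda w_E+\zeta+V_Fc,\qquad \zeta\in U_E(\lambda),\quad c\in(0,\infty)^F. \tag{3}$$

The key fact is that the constraint on $(\lambda,\zeta)$ does not involve $c$.

If $|E|\ge|F|+2$, or if $|E|=|F|+1$ and $w_E\in\operatorname{span}V_F$, the points (3) lie in a proper subspace. We discard these null sets. In the remaining case with $|E|=|F|+1$, the linear map $(\lambda,\zeta,c)\mapsto z$ is invertible, so each pair $(F,E)$ gives at most one knot. Since $c_\lambda$ is unique, it is continuous in $\lambda$. Hence $F(\lambda)=E(\lambda)$ is constant between knots, and its size can pass from $k$ to $k+1$ only at a $k$-knot.

Put $\lambda_0=\max_i\langle v_i,z\rangle$ and $w_\lambda=w_{F(\lambda)}$. Between knots, $m_\lambda=P_Fz-\lambda w_F$ and $\|c_\lambda\|_1=\langle w_F,m_\lambda\rangle$, where $P_F$ projects on $\operatorname{span}V_F$. Differentiating gives, for $\lambda\le\lambda_0$,

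$$g(\lambda)=2\lambda\|c_\lambda\|_1+\|m_\lambda\|^2=\int_\lambda^{\lambda_0}2t\|w_t\|^2dt,\qquad \|m_\lambda\|^2=\int_\lambda^{\lambda_0}2(t-\lambda)\|w_t\|^2dt. \tag{4}$$

The overfit accumulated while $k$ variables are active is

$$T_k=\int 2\lambda\|w_\lambda\|^2\,1\{|F(\lambda)|=k\}\,d\lambda\ \le\ \|z\|^2 .$$

**Lemma 1.** *Let $z\sim N(0,I)$ and $|F|=k\ge1$. Condition either on $F(\lambda)=F$ at a fixed $\lambda$, or on the existence of a knot $\lambda$ with pair $(F,E)$. Then $g(\lambda)$ is stochastically larger than $\chi_k^2$ and smaller than $\chi^2_{2k}$.*

*Proof.* In both cases (3) is an affine change of variables. Condition further on $\lambda$, $\zeta$ and $\omega=c/\|c\|_1$. This fixes $r_\lambda$, and $\|z\|^2=\|r_\lambda\|^2+g$. So $t=\|c\|_1$ has density proportional to $t^{k-1}e^{-g/2}$ on $(0,\infty)$, where $g=2\lambda t+\rho t^2$ and $\rho=\|V_F\omega\|^2$.

Since $dg/dt=2(\lambda^2+\rho g)^{1/2}$, the density of $g$ is proportional to $t^{k-1}(\lambda^2+\rho g)^{-1/2}e^{-g/2}$. Its ratios to the $\chi^2_{2k}$ and $\chi_k^2$ densities are proportional to

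$$\frac{(t/g)^{k-1}}{(\lambda^2+\rho g)^{1/2}}\qquad\text{and}\qquad\Big(\frac{t^2}{g}\Big)^{(k-1)/2}\Big(\frac{g}{\lambda^2+\rho g}\Big)^{1/2}.$$

The first decreases in $g$ and the second increases. A monotone likelihood ratio implies stochastic order, and the order survives averaging over the conditioning. ∎

**Lemma 2.** *Let $z\sim N(0,I)$ and $k\ge1$. Define*

$$\mu_k(B)=\mathbb E\int2\lambda\|w_\lambda\|^2\,1\{|F(\lambda)|=k,\ g(\lambda)\in B\}\,d\lambda .$$

*Then $\mu_k$ is $\mathbb ET_k$ times a law lying stochastically between $\chi^2_k$ and $\chi^2_{2k}$, and $\mathbb ET_k\le4k$.*

*Proof.* The weight $2\lambda\|w_F\|^2$ depends only on $\lambda$ and $F$, so the first claim follows from Lemma 1. In particular $\int x\,d\mu_k\le2k\,\mathbb ET_k$. By (4), $g$ is monotone and the weight is $|g'(\lambda)|$. Hence $\mu_k$ is at most Lebesgue measure on $[0,\infty)$, which forces $\int x\,d\mu_k\ge(\mathbb ET_k)^2/2$. Since $\mathbb ET_k$ is finite, the two bounds give the second claim. ∎

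**Lemma 3.** *Let $z\sim N(\nu,I)$, $k\ge0$ and $\|v_i\|\le1$. Suppose that every $V_E$ with $|E|=k+1$ has smallest singular value at least $\kappa$. Then, for $\psi\ge0$,*

$$\mathbb E\sum_{k\text{-knots}}\frac{\psi(\lambda)}{1+\lambda+\|m_\lambda-\nu\|}\le\frac{k+1}{\kappa}\,\mathbb E\int\psi(\lambda)\|w_\lambda\|\,1\{|F(\lambda)|=k+1\}\,d\lambda. \tag{5}$$

*Consequently,*

$$\mathbb E\sum_{k\text{-knots}}\frac1{1+\|m_\lambda-\nu\|}\le\frac{k+1}\kappa\Big(\frac{2\sqrt{k+1}}\kappa+\mathbb ET_{k+1}\Big). \tag{6}$$

*Proof.* Fix $E=F\cup\{j\}$ and put $J=\det(V_F^TV_F)^{1/2}$. The knot map $(\lambda,\zeta,c)\mapsto z$ in (3) has Jacobian $J\|(I-P_F)w_E\|\le J\|w_E\|$.

At a fixed $\lambda$, the event $F(\lambda)=E(\lambda)=E$ is parametrized by $(\zeta,c,t)\mapsto z+tv_j$, with $z$ as in (3) and $t>0$. This map has Jacobian $J\|(I-P_F)v_j\|\ge J\kappa$.

Let $\phi$ be the $N(\nu,I)$ density and put $B=\lambda+\|V_Fc-\nu\|$. Then $\langle v_j,z-\nu\rangle\le B$, so the standard bound on Mills' ratio gives

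$$\int_0^\infty\phi(z+tv_j)\,dt\ge\phi(z)\int_0^\infty e^{-Bt-t^2/2}dt\ge\frac{\phi(z)}{1+B}.$$

Multiply by $\psi(\lambda)$ and integrate over $(\lambda,\zeta,c)$. The contribution of $(F,E)$ to the left side of (5) is then at most

$$\kappa^{-1}\|w_E\|\int\psi(\lambda)P(F(\lambda)=E)\,d\lambda .$$

Each $E$ arises from $k+1$ sets $F$, which proves (5).

For (6), take $\psi=1+\lambda$ and note that $1\le\|w_E\|\le\sqrt{k+1}/\kappa$. The integrand on the right is at most $2\sqrt{k+1}/\kappa$ for $\lambda\le1$, and at most $2\lambda\|w_\lambda\|^2$ for $\lambda>1$. ∎

*Proof.* **Theorem 1.** Part (i) is Lemma 1 summed over the pairs $(F,E)$.

For (ii), note that $\kappa\le1$. By Lemma 2, the right side of (6) with $\nu=0$ is at most $6(k+1)^2/\kappa^2$. Given a knot with pair $(F,E)$, (4) and Lemma 1 give $\mathbb E\|m_\lambda\|^2\le \mathbb Eg\le2k$. By Jensen's inequality the left side of (6) is at least $\mathbb EN_k/(1+\sqrt{2k})$. Finally, $6(k+1)^2(1+\sqrt{2k})\le60k^{5/2}$. ∎

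*Proof.* **Corollary 1.** We have $P(\chi_{2k}>\sqrt{2k}+t)\le e^{-t^2/2}$. By Theorem 1, the expected number of knots that violate the bound is at most $\sum_k\eta/(2k^2)<\eta$.

The dictionary has rank greater than $d$. As $\lambda\downarrow0$ the fit converges to the projection of $z$ on its span, so almost surely more than $d$ variables are active for small $\lambda$. Every $\lambda$ with at most $d$ active variables therefore has a nearest knot at or below it. That knot has no more active variables and no smaller overfit. The bound increases with $k$, so it holds at $\lambda$. ∎

*Proof.* **Proposition 1.** Put $\nu=X\beta$ and $h=m_\lambda-\nu$, so that $u=r_\lambda+h$. For each knot pair, the substitution $c\mapsto c/2$ preserves the region (3) and the residual $r_\lambda$. It has Jacobian $2^{-k}$, and

$$\tfrac12\|r_\lambda+h\|^2-\tfrac12\|r_\lambda+h/2\|^2=\tfrac14(\|u\|^2-\mathrm{RSS})+\tfrac18\|h\|^2 .$$

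With subscripts denoting the mean of $z$, it follows that

$$\mathbb E_\nu\sum_{k\text{-knots}}\frac{2^{-k}e^{(\|u\|^2-\mathrm{RSS})/4+\|h\|^2/8}}{1+\|h\|/2}=\mathbb E_{\nu/2}\sum_{k\text{-knots}}\frac1{1+\|m_\lambda-\nu/2\|}.$$

By (6), $T_{k+1}\le\|z\|^2$ and $d+1\le n$, the right side summed over $0\le k\le d$ is at most $n^2(3n+\|\nu\|^2)/\kappa^2$. Now use $1+\|h\|/2\le2e^{\|h\|^2/16}$, Markov's inequality and $4\log2<3$. ∎

### Removing the true variables

Assume A1 to A4. Let $P$ project on $\operatorname{span}X_S$, and put

$$q=\sqrt n\,X_S(X_S^TX_S)^{-1}\operatorname{sgn}\beta_S,\qquad \alpha_j=x_j^Tq/\sqrt n .$$

Then $\|q\|^2=s^*$ and $|\alpha_j|\le1-\gamma$ for $j\notin S$.

Let $\tilde b_\lambda$ solve (1) with $\|b_S\|_1$ replaced by $(\operatorname{sgn}\beta_S)^Tb_S$. The two convex objectives agree on the open set where the signs on $S$ are correct. So if either $b_\lambda$ or $\tilde b_\lambda$ has those signs, the two are equal.

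Minimizing first over $b_S$ gives $P(Y-X\tilde b_\lambda)=\lambda q$. What remains is the dictionary problem with

$$z=(I-P)u,\qquad v_{j,\pm}=\frac{\pm(I-P)x_j}{\sqrt n\,(1\mp\alpha_j)},\quad j\notin S .$$

From now on $g,m_\lambda,c_\lambda,w_\lambda,\lambda_0$ refer to this *reduced path*, and $f(\lambda)=|F(\lambda)|$. We have

$$\|Y-X\tilde b_\lambda\|^2=\lambda^2s^*+\|z\|^2-g(\lambda),\qquad \|X(\tilde b_\lambda-\beta)\|^2=\|Pu-\lambda q\|^2+\|m_\lambda\|^2. \tag{7}$$

General position, applied to $\lambda q+r_\lambda$, gives the linear independence required of the reduced dictionary. Its vectors have norm at most $1/\gamma$. Any $d+1$ of them from distinct columns have smallest singular value at least $\kappa/2$ and, under A5, largest at most $\bar\kappa/\gamma$. Since $V_F^Tw_F=\mathbf 1$, for $\lambda<\lambda_0$ we obtain

$$\|w_\lambda\|^2\ge\gamma^2,\qquad \|w_\lambda\|^2\le\frac{4f}{\kappa^2}\ \text{ if }f\le d,\qquad \|w_\lambda\|^2\ge c_1\min(f,d)\ \text{ under A5}, \tag{8}$$

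where $c_1=\gamma^2/\bar\kappa^2$.

Multiplying the dictionary by $\gamma$ only rescales $\lambda$. So Theorem 1 and Corollary 1 apply to the reduced path, with $\gamma\kappa/2$ in place of $\kappa$.

Let $G_M$ be the event that $k/M\le g\le Mk$ at every reduced $k$-knot with $1\le k\le d$. Theorem 1 and Chernoff's bounds give

$$P(G_M^c)\le C\sum_{k\ge1}k^{5/2}\big\{(2e^{-M/4})^k+(e/M)^{k/2}\big\}, \tag{9}$$

where the first term bounds the upper violations. The sum tends to zero as $M\to\infty$, uniformly in $n$ and $p$. On $G_M$, for every $\lambda$,

$$g(\lambda)\le Mf(\lambda)\ \text{ if }f(\lambda)\le d,\qquad \min\{f(\lambda)-1,d\}\le Mg(\lambda). \tag{10}$$

For the first inequality, pass to the nearest knot at or below $\lambda$. For the second, the path has crossed a knot of size $\min\{f(\lambda)-1,d\}$ above $\lambda$ whenever this number is positive.

Call $\lambda$ *admissible* if $\lambda\le\lambda_0$, $f(\lambda)\le s$ and $g(\lambda)\le s\ell$.

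**Lemma 4.** *With probability tending to one, $b_{\hat\lambda}$ has the correct signs on $S$, and $\hat\lambda$ is a reduced $\hat f$-knot. Moreover, every admissible $\lambda$ has $b_\lambda=\tilde b_\lambda$ and satisfies*

$$(\lambda^2-\hat\lambda^2)s^*+g(\hat\lambda)-g(\lambda)\ge\xi_\lambda\,a\,\{\hat f-f(\lambda)\}, \tag{11}$$

*where $\xi_\lambda\in[\frac12,2]$ and $\xi_\lambda\to1$ uniformly.*

*Proof.* With probability tending to one, the following hold together: $\lambda_0\le2\sqrt\ell/\gamma$, $\|Pu\|^2\le s\ell$, $\|u\|^2=n(1+o(1))$, and Proposition 1 with $L=O(\ell)$.

At an admissible $\lambda$, (7) and $\|m_\lambda\|^2\le g(\lambda)$ give $\|X(\tilde b_\lambda-\beta)\|^2=O(s\ell)$. By A2 and A4, $\|\tilde b_\lambda-\beta\|<\beta_{\min}$. Thus $b_\lambda=\tilde b_\lambda$, $k(\lambda)\le2s\le d$, and $\mathrm{RSS}(\lambda)=n(1+o(1))$ uniformly.

Write $\hat k=k(\hat\lambda)$. The penalty $\lambda_0$ is admissible, so

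$$n\log\{\mathrm{RSS}(\hat\lambda)/\mathrm{RSS}(\lambda_0)\}\le a(s-\hat k)\le as=o(n).$$

Together with Proposition 1 and $d=o(n)$, this gives $\mathrm{RSS}(\hat\lambda)=n(1+o(1))$. By the mean value theorem and the definition of $\hat\lambda$, every admissible $\lambda$ satisfies

$$\mathrm{RSS}(\lambda)-\mathrm{RSS}(\hat\lambda)\ge\xi_\lambda a\{\hat k-k(\lambda)\}. \tag{12}$$

Take $\lambda=\lambda_0$ and apply Proposition 1 again. Since $a\to\infty$,

$$\tfrac14\|X(b_{\hat\lambda}-\beta)\|^2\le\lambda_0^2s^*+\xi_{\lambda_0}a(s-\hat k)+3\hat k+L\le Cs\ell .$$

So $b_{\hat\lambda}$ also has the correct signs and equals $\tilde b_{\hat\lambda}$. As a knot of the full path whose support contains $S$, $\hat\lambda$ is a reduced knot. Substituting (7) into (12) gives (11). ∎

In the remaining proofs we work on the event of Lemma 4. Where $G_M$ is used, $M$ is fixed while $n\to\infty$, and then $M\to\infty$.

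### Selection

*Proof.* **Theorem 2.** The claim about the signs on $S$ is in Lemma 4.

*Sufficiency.* By (4) and (8), $\lambda_0^2-\hat\lambda^2\le g(\hat\lambda)/\gamma^2$. Taking $\lambda=\lambda_0$ in (11) gives

$$g(\hat\lambda)(1+s^*/\gamma^2)\ge a\hat f/2 .$$

If $\hat f\ge1$, some reduced $k$-knot with $1\le k\le d$ therefore has $g\ge k\gamma^2a/(4s^*)$. By the first term of (9), this has probability at most $Ce^{-ca/s^*}$.

*Necessity.* Suppose that $a/s^*\le B$ along a subsequence, and put $x=8B/\kappa^2$. Apply (5) to the rescaled reduced dictionary, with $k=0$ and $\psi(\lambda)=\lambda$. Its only $0$-knot is $\gamma\lambda_0$, and $\|w_\lambda\|\ge1$ in that scale. Hence

$$\mathbb E\frac{\gamma\lambda_0}{1+\gamma\lambda_0}\le\frac{\mathbb ET_1}{\gamma\kappa}.$$

The variable $\lambda_0$ is nonnegative and at least as large as a centered normal variable with standard deviation at least $\kappa/2$. So $\mathbb ET_1$ is bounded away from zero.

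Choose a constant $x'>x$ with $P(\chi_2^2>x')\le\frac12P(\chi^2_1>x)$. By Lemma 2,

$$\mu_1((x,x'])\ge\tfrac12P(\chi_1^2>x)\,\mathbb ET_1 .$$

Each path contributes at most $x'$ to the left side. So, with probability bounded away from zero, some $\lambda$ has $f(\lambda)=1$ and $x<g(\lambda)\le x'$. For large $n$ this $\lambda$ is admissible. If $v$ is its active vector, then

$$g(\lambda)=\frac{\langle v,z\rangle^2-\lambda^2}{\|v\|^2}\le\frac{4(\lambda_0^2-\lambda^2)}{\kappa^2}.$$

If $\hat f=0$, then $\hat\lambda=\lambda_0$ and (11) gives $\lambda_0^2-\lambda^2\le2B$. This implies $g(\lambda)\le x$, a contradiction. Thus $P(\hat f\ge1)$ is bounded away from zero along the subsequence.

Corollary 2 follows because $s^*$ has the same order as $s$ under A5. ∎

*Proof.* **Theorem 3.** Work on $G_M$ with $n$ large. By (10), every $\lambda\le\lambda_0$ with $f(\lambda)\le s$ is admissible.

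(i) Suppose that $\hat f\ge1$, and put $j=\min(\lfloor\hat f/2\rfloor,s)$. Let $\lambda$ be the smallest penalty above $\hat\lambda$ with $f(\lambda)\le j$. It exists and is at most $\lambda_0$, because $f$ is lower semicontinuous and $f(\lambda_0)=0$.

On $[\hat\lambda,\lambda)$ we have $f\ge j+1$. By (4), (8) and (10), $\lambda^2-\hat\lambda^2\le M\hat f/\{c_1(j+1)\}$. Now (11) gives

$$M\hat f\Big(1+\frac{s^*}{c_1(j+1)}\Big)\ge\frac{a\hat f}4 .$$

For $a\ge8M$ this yields $j+1\le8Ms^*/(c_1a)$, which is below $s$ for large $n$. Hence $j=\lfloor\hat f/2\rfloor$ and $\hat f\le16Ms^*/(c_1a)$.

(ii) Put $\delta=\kappa^2/(32M\bar\kappa^2)$ and $k=\lfloor\delta s/a\rfloor$, so that $1\le k\le s$ for large $n$. Let $\lambda$ be the largest reduced $k$-knot. Then $g(\lambda)\ge k/M$, and $f\le k$ above $\lambda$.

Suppose that $\hat f\le k/(2M^2)$. Then $g(\hat\lambda)\le k/(2M)$, so $\hat\lambda>\lambda$. By (4) and (8), $\hat\lambda^2-\lambda^2\ge\kappa^2/(8M)$. Therefore $(\hat\lambda^2-\lambda^2)s^*\ge4\delta s$. But (11) bounds the same quantity by $2ak\le2\delta s$. Hence $\hat f>k/(2M^2)$.

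(iii) Put $k_0=s/a$, so that $k_0\to\infty$ and $k_0=o(d)$. We first show that, for each fixed $B$,

$$g(\lambda)=(2+o_P(1))f(\lambda)\quad\text{uniformly over }\{\lambda:k_0/B\le g(\lambda)\le Bk_0\}. \tag{13}$$

By (10), $f$ has order $k_0$ on this range, so Corollary 1 gives the upper bound. The lower bound takes three steps.

First, $\lambda\to\infty$ uniformly on the range. Take $d$ dictionary vectors from distinct columns. Optimality and A5 give

$$\sum_{i=1}^d(\langle v_i,z\rangle-\lambda)_+^2\le C\|m_\lambda\|^2\le Cg(\lambda)=o(d).$$

The left side decreases in $\lambda$. At any fixed $\lambda$ its mean is of order $d$, and its square root is a Lipschitz function of $z$ with bounded constant. By Gaussian concentration it is then of order $d$ with probability tending to one. So the range eventually lies above every fixed $\lambda$.

Second, $\|m_\lambda\|^2=o_P(g(\lambda))$ on the range. Fix $\delta\in(0,1)$ and define $\lambda'$ by $g(\lambda')=\delta g(\lambda)$. By (4), (8) and (10), $\lambda'^2-\lambda^2\le M/(c_1\delta)$. Splitting the last integral in (4) at $\lambda'$ gives

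$$\|m_\lambda\|^2\le(\delta+1-\lambda/\lambda')\,g(\lambda),$$

and $\lambda/\lambda'\to1$ by the first step.

Third, fix $\theta>1$. The substitution $c\mapsto\theta c$ in (3) shows that, given a $k$-knot with pair $(F,E)$,

$$\mathbb E\big[\theta^k\exp\{-(\theta-1)(g+\theta\|m_\lambda\|^2)/2\}\big]=1 .$$

So the conditional probability that $g+\theta\|m_\lambda\|^2\le2k/\theta$ is at most $e^{-k(\log\theta-1+1/\theta)}$. By Theorem 1(ii), with probability tending to one this happens at no knot with $k$ of order $k_0$. Letting $\theta\downarrow1$ gives the lower bound in (13) at knots. For any other $\lambda$, use the nearest knot above it. That knot has at least $f(\lambda)-1$ variables and a smaller overfit, and on $G_M$ it lies in the range for a larger $B$. This proves (13).

Under the hypothesis of (iii), $s^*=s(1+o(1))$ and $\|w_\lambda\|^2=(1+o(1))f(\lambda)$ on the range. By (4) and (13), $-d(\lambda^2)=(2+o_P(1))\,dg/g$ there. By (i), (ii) and $G_M$, the ratio $y=g(\hat\lambda)/(4k_0)$ is bounded away from zero and infinity in probability.

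Apply (11) at the $\lambda$ with $g(\lambda)=4k_0$, and divide by $2s$. The result is

$$\log y\ge y-1-o_P(1).$$

Hence $y\to1$, and (13) gives $\hat f=(2+o_P(1))k_0$. ∎

*Proof.* **Proposition 2.** Here A1, A3 and A5 hold automatically, and the reduced $k$-knot is $t_{k+1}$. For fixed $k$ it is admissible with probability tending to one. By (7), the value of (2) there, minus its value at $\lambda_0$, is

$$ak-(1+o_P(1))\sum_{i\le k}(s+i)(t_i^2-t_{i+1}^2).$$

After division by $a$, these differences converge jointly to the stated process. That process almost surely tends to infinity and has a unique minimizer. Since $\hat f=O_P(1)$ by Theorem 3(i), the minimizers converge in distribution. ∎

### Generalization

*Proof.* **Theorem 4.** *The design.* Put $d_0=\lfloor c_0n/\log p\rfloor$. Gaussian singular value bounds and a union bound show that, with probability tending to one,

$$\Big|\frac{\|Xb\|^2}{n\,b^T\Sigma b}-1\Big|\le C\sqrt{\frac{k\log p}n}\quad\text{for all }k\le2d_0\text{ and all }k\text{-sparse }b\ne0. \tag{14}$$

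Given $X_S$, each $\alpha_j$ is normal, with its population value as mean and with variance $O(s^*/n)$. So all the $\alpha_j$ are within $o_P(1)$ of their population values.

After rescaling $X$ by a constant, A1 to A3 and A5 therefore hold with $d_0$ in place of $d$, with probability tending to one. The same is true on each training set. We condition on the design and use $G_M$, (8) and (10) with $d_0$.

*The first knot.* Given $X$, $\lambda_0$ is the maximum of $2(p-s)$ centered normal variables with bounded variances and pairwise distances bounded below. By Sudakov's inequality and the union bound, its mean has order $\sqrt{\log p}$. Its variance is bounded.

We use the following bound of Chatterjee (2005). If the increment variances of two centered Gaussian vectors of length $N$ differ by at most $\epsilon$, their expected maxima differ by at most $\sqrt{\epsilon\log N}$. By (14) and the convergence of the $\alpha_j$, the Gram matrix of the reduced dictionary is entrywise within $o_P(1)$ of its population version. So there is a nonrandom $\bar\lambda$ of order $\sqrt{\log p}$ such that $\lambda_0/\bar\lambda\to1$ in probability, on the full sample and on each training set.

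*The BIC choice.* By (4), (8) and (10), for $\lambda<\lambda_0$,

$$-\frac{dg}{d(\lambda^2)}=\|w_\lambda\|^2\ge c_1\min\{\max(1,g/M),d_0\}. \tag{15}$$

Integrating, for $1\le j\le d_0$,

$$g(\lambda)\le Mj\quad\Longrightarrow\quad\lambda_0^2-\lambda^2\le(M/c_1)(1+\log j). \tag{16}$$

By Theorem 3(i), $\hat f\le s$ with probability tending to one, so $g(\hat\lambda)\le Ms$. Since $\log s=o(\log p)$, (16) gives $\hat\lambda/\lambda_0\to1$.

Put $e(\lambda)=n\mathcal R(\lambda)$. We have $\|Pu\|^2=O_P(s)$, and $s^*$ has order $s$. Hence (7) and (14) give

$$e(\hat\lambda)=(1+o_P(1))\lambda_0^2s^* . \tag{17}$$

*All other penalties.* We claim that, for each fixed $B$ and uniformly in $\lambda$,

$$e(\lambda)\le Bs\log p\quad\Longrightarrow\quad\lambda\ge(1-o_P(1))\lambda_0\ \text{ and }\ e(\lambda)\ge(1-o_P(1))\lambda^2s^*. \tag{18}$$

By A4, such a $b_\lambda$ has the correct signs on $S$, so it equals $\tilde b_\lambda$. It has at most $n$ nonzero entries. Splitting them into blocks of size $d_0$ and using (14) gives

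$$\|m_\lambda\|^2\le\|X(b_\lambda-\beta)\|^2\le Ce(\lambda)\log p .$$

The Cauchy–Schwarz inequality gives $\|c_\lambda\|_1\le C\sqrt{n\,e(\lambda)}$. If $\lambda\ge\lambda_0$, then $g(\lambda)=0$. Otherwise, by (4),

$$g(\lambda)\le C\sqrt{ns}\,\log p+Cs\log^2p=o(n/\log p).$$

By (10), $f(\lambda)=o(n/\log p)$. Therefore (7) and (14) give

$$e(\lambda)=(1+o(1))\{\|Pu-\lambda q\|^2+\|m_\lambda\|^2\}. \tag{19}$$

Fix $\delta\in(0,1)$ and put $j=\lceil s\log p\rceil$, so that $j\le d_0$ and $\log j=o(\log p)$. By (16), $g(t)>Mj$ for all $t\le(1-\delta/2)\lambda_0$. By (15), $\|w_t\|^2\ge c_1j$ for these $t$. If $\lambda\le(1-\delta)\lambda_0$, then (4) gives

$$\|m_\lambda\|^2\ge c_1j(\delta\lambda_0/2)^2 .$$

This has order $s\log^2p$, which contradicts (19) and the bound on $e(\lambda)$. So $\lambda>(1-\delta)\lambda_0$, and (19) then gives the second assertion of (18).

Together, (17) and (18) prove the first limit in the theorem.

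*Cross-validation.* Let $e_i(\lambda)$ and $s_i^*$ be the corresponding quantities for training set $i$. Given that set, the terms $x^T(b_\lambda-\beta)$ on its test fold are i.i.d. $N(0,e_i(\lambda)/n_t)$ and independent of the test errors. Consider $n_t$ times the difference between the mean squared test residual and the mean squared test error. Normal and chi-squared tail bounds show that, uniformly over $\Lambda$, it equals

$$(1+o_P(1))e_i(\lambda)+O_P\Big(\sqrt{e_i(\lambda)(1+\log|\Lambda|)}\Big)=(1+o_P(1))e_i(\lambda)+o_P(\log p).$$

Fix $\delta>0$ and choose a grid point $\lambda^\circ\in[(1+\delta)\bar\lambda,(1+2\delta)\bar\lambda]$. With probability tending to one it exceeds $\lambda_0$ on every training set. Then $\tilde b_{\lambda^\circ}$ has support $S$ and the correct signs, so $e_i(\lambda^\circ)=(1+o_P(1))(\lambda^\circ)^2s_i^*$. It follows that

$$\sum_ie_i(\lambda_{CV})\le(1+o_P(1))(\lambda^\circ)^2\sum_is_i^* .$$

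Thus (18) applies to $\lambda_{CV}$ on each training set, and gives

$$(1-o_P(1))\bar\lambda\le\lambda_{CV}\le(1+2\delta+o_P(1))\bar\lambda .$$

Since $\delta$ is arbitrary and $\hat\lambda/\bar\lambda\to1$, the second limit follows. ∎

## Appendix 2

**BIC-Lasso algorithm**

1. Scale the columns so that $\|x_j\|^2=n$, and choose the cap $d$.
2. Compute the knots of the Lasso path (1).
3. At each knot with $k(\lambda)\le d$, evaluate $n\log\mathrm{RSS}(\lambda)+k(\lambda)\log n$. Use the Lasso residuals, without refitting by least squares.
4. Return $b_\lambda$ at the knot with the smallest value.
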